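\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\DO}{\mathsf{do}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Sc}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\pv}{\mathbf p}
\newcommand{\vv}{\mathbf v}
\newcommand{\xv}{\mathbf x}
\newcommand{\Xv}{\mathbf X}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Minimax Simple Regret of the Hierarchical Causal Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hierarchical causal bandit is a model of sequential experimentation in which a context variable makes the causes of a reward dependent. For a binary context, the known upper and lower bounds on its simple regret differ by a logarithmic factor, and by a second factor that can be polynomial in the number of arms. We determine the minimax simple regret for a binary context up to absolute constants. The result holds for every distribution of the context and the arms, at every horizon, whether or not the context can be manipulated. It shows that manipulating the context can reduce the regret by a polynomial factor. The same analysis closes the logarithmic gap for the parallel causal bandit, and it removes a factor $K$ from the known upper bound for $K$ non-manipulable contexts.
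\end{abstract}

\section{Introduction}

In a causal bandit, an agent spends $T$ rounds intervening on the variables of a causal network and then recommends one intervention. Every round reveals all the variables, so one experiment can carry information about many interventions. The agent is judged by its simple regret, the expected amount by which the recommendation falls short of the best intervention.

Two models have explicit upper and lower bounds for each distribution of the arms. In the parallel bandit of Lattimore, Lattimore and Reid~\cite{LLR}, the $N$ arms are independent. The order of the regret lies between $\sqrt{m/T}$ and $\sqrt{m\log(NT/m)/T}$, where $m$ counts the strongly biased arms. In the hierarchical causal bandit (HCB) of Song, Rini and Xu~\cite{SRX}, the arms are independent given an observed context. Suppose that context $s$ has probability $\alpha_s$ and bias count $m_s$. For two contexts, and under conditions on $T$ and the $m_s$, they prove that the minimax regret $R_T^*$ satisfies
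\begin{equation}\label{eq:old}
\sqrt{\frac{\max_s\alpha_s^2m_s}{T}}\ \lesssim\ R_T^*\ \lesssim\ \sqrt{\frac{\widetilde m\log(NT)}{T}},\qquad \widetilde m=\sum_s\alpha_sm_s .
\end{equation}
For $K$ contexts, their upper bound grows by a factor of order $K$.

The two sides of \eqref{eq:old} disagree on the logarithm and on the power of $\alpha_s$. Closing the logarithmic gap and tightening the $K$-context bounds are posed as open questions in~\cite{SRX}. Our aim is to find the exact rate.

\paragraph{Summary of Main Contributions} We replace the count $m$ by a smooth analogue $M$, the root of $\sum_a e^{-Mv_a}=M$. Here $v_a$ is the probability that the value forced by intervention $a$ occurs naturally. For two contexts, with vectors of such probabilities $\pv_1$ and $\pv_2$, we prove that for all $T\ge1$
\[
R_T^*\asymp\max_{s}\min\Big\{\alpha_s,\sqrt{\frac{\alpha_sM_s}{T}}\Big\},\qquad
M_s\asymp\begin{cases}M(\pv_s)&\text{if the context is not manipulable,}\\ M(\pv_s/\alpha_s)&\text{if it is manipulable.}\end{cases}
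\]
The algorithm knows none of the distributions, while the lower bound holds even if the law of the context and the arms is known. The arms may have any finite alphabets. Each side of \eqref{eq:old} turns out to be polynomially loose on some instances.

For $K$ contexts, we prove an upper bound with no multiplicative dependence on $K$, and we exhibit instances that attain it. If the context is not manipulable, the bound is tight on every instance up to a factor that depends only on $K$. The case $K=1$ settles the parallel bandit.

Sec.~\ref{sec:model} defines the model and Sec.~\ref{sec:main} states the results. After the preliminaries of Sec.~\ref{sec:prelim}, we prove the upper bound in Sec.~\ref{sec:upper} and the lower bound in Sec.~\ref{sec:lower}. Sec.~\ref{sec:conclusion} lists what remains open. The appendix completes the $K$-context case and proves the lemmas.

\subsection{Related work}

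The closest works are \cite{LLR} and \cite{SRX}. From \cite{LLR} we take the plan of observing first and then intervening where the observations are scarce. From \cite{SRX} we take the estimation of rewards context by context, and the idea that a reward function of the arms alone can single out one context.

Later work has treated larger classes of graphs. Maiti, Nair and Sinha~\cite{MNS} obtain regret $O(\sqrt{m'\log(NT/m')/T})$ for atomic interventions in general graphs. On an HCB, their parameter $m'$ is computed from the least likely pair of context and value for each arm, so it is at least $\max_s m_s$. Jamshidi, Etesami and Kiyavash~\cite{JEK} add intervention costs, and Xiong and Chen~\cite{XC} give gap-dependent guarantees. All of these bounds keep logarithmic factors. Shahverdikondori, Etesami and Kiyavash~\cite{SEK} show that choosing the context helps in contextual bandits. There the agent recommends one action per context and has no causal side observations.

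Our algorithm ends with a greedy stage, as does the explore-first greedy procedure of Li, Fan and Hong~\cite{LFH} for ranking and selection. It recommends a randomly chosen past action, a rule studied by Bubeck, Munos and Stoltz~\cite{BMS}. As in the analysis of MOSS~\cite{AB}, we bound separately the underestimation of the best action and the overestimation of the others. The change of measure in the lower bound follows \cite{MT,GMS}.

\medskip\noindent
{\bf Notation:} We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$. These constants never depend on $K$, $N$, $T$, the alphabets or the distributions. Logarithms are natural, $[K]=\{1,\dots,K\}$, $z_+=\max\{z,0\}$ and $\|W\|_q=(\E|W|^q)^{1/q}$.

\section{The Hierarchical Causal Bandit Model}\label{sec:model}

The context $S\in[K]$ equals $s$ with probability $\alpha_s>0$. Given $S$, the arms $\Xv=(X_1,\dots,X_N)$ are independent. Each arm has a finite alphabet with at least two values. Given $(S,\Xv)$, the reward $Y$ is Bernoulli with mean $r(\Xv)$, where the \emph{reward function} $r$ is an arbitrary function into $[0,1]$.

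Let $\Pc$ be the set of interventions $\DO(X_i=x)$, and let $Q=|\Pc|$. Such an intervention draws $(S,\Xv)$ as above and overwrites $X_i$ with $x$ before the reward is drawn. For $a=\DO(X_i=x)$, put
\[
\one_a(\xv)=\one\{x_i=x\},\qquad p_{a,s}=P(X_i=x\mid S=s)\in[0,1],\qquad \pv_s=(p_{a,s})_{a\in\Pc}.
\]
The action $\DO(\varnothing)$ changes nothing, and $\DO(S=s)$ fixes the context before the arms are drawn. There are two settings:
\begin{enumerate}
\item {\bf non-manipulable context (HCB-nmc)}, with action set $\A=\Pc\cup\{\DO(\varnothing)\}$;
\item {\bf manipulable context (HCB-mc)}, where $\A$ also contains $\DO(S=s)$ for each $s\in[K]$.
\end{enumerate}
Let $\Dc=\A\setminus\Pc$ and $D=|\Dc|$, so that $D=1$ in the first setting and $D=K+1$ in the second. We write $P_ch$ for the mean of $h(\Xv)$ under action $c$, and $P_\varnothing h$ when $c=\DO(\varnothing)$. The mean reward of $c$ is $\mu_c=P_cr$.

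In each of $T$ rounds, a possibly randomized algorithm chooses an action on the basis of the past and observes $(S,\Xv,Y)$. It then recommends $\hat A_T\in\A$. The simple regret and the minimax simple regret are
\[
R_T=\max_{a\in\A}\mu_a-\E\,\mu_{\hat A_T},\qquad R_T^*=\inf_{\text{algorithms}}\ \sup_r\ R_T .
\]
In $R_T^*$, the parameters $(\alpha_s,\pv_s)_{s\in[K]}$ are fixed and the algorithm may depend on them.

\subsection{Bernoulli HCB}

The bounds of \cite{SRX} concern binary arms, for which $Q=2N$. The parallel bandit of \cite{LLR} is the further special case $K=1$. Whenever we compare with these papers, we assume binary arms and $N\ge2$.

\section{Main Results}\label{sec:main}

For $\vv\in[0,\infty)^{\Pc}$, let
\[
m(\vv)=\min\big\{z>0:\ |\{a:v_a<1/z\}|\le z\big\},\qquad m_s=m(\pv_s).
\]
For $N\ge2$ binary arms, this is the measure of difficulty used in \cite{LLR,SRX}. We replace its hard threshold by an exponential. Define $M(\vv)$ as the unique $M>0$ with
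\begin{equation}\label{eq:M}
\sum_{a\in\Pc}e^{-Mv_a}=M .
\end{equation}
To interpret \eqref{eq:M}, take $K=1$ and aim for accuracy $\sqrt{M/T}$. After $T$ passive observations, a poor action $a$ still looks good with probability about $e^{-Mv_a}$. The budget allows about $M$ such actions to be checked by intervention.

The difficulty of context $s$ is
\[
M_s=M(\pv_s/\gamma_s),\qquad \gamma_s=\begin{cases}1&\text{in HCB-nmc},\\ \min\{1,K\alpha_s\}&\text{in HCB-mc}.\end{cases}
\]

\begin{theorem}[Binary-context upper bound]\label{thm:upper}
Let $K=2$, in either setting. Alg.~\ref{alg}, which is given neither $(\alpha_s,\pv_s)_s$ nor $r$, satisfies
\[
R_T\lesssim\max_s\min\Big\{\alpha_s,\sqrt{\frac{\alpha_sM_s}{T}}\Big\}
\]
for all values of these parameters and all $T\ge1$.
\end{theorem}

\begin{theorem}[Binary-context lower bound]\label{thm:lower}
Let $K=2$, in either setting. For all $(\alpha_s,\pv_s)_s$ and all $T\ge1$,
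\[
R_T^*\gtrsim\max_s\min\Big\{\alpha_s,\sqrt{\frac{\alpha_sM_s}{T}}\Big\}.
\]
\end{theorem}

These theorems strengthen both sides of \eqref{eq:old}. Lem.~\ref{lem:M} below and Jensen's inequality give, for binary arms,
\begin{equation}\label{eq:compare}
M_s\ge\frac{\gamma_sm_s}{2},\qquad \sum_s\alpha_sM_s\le\widetilde m\Big(2+\log\frac{2N}{\widetilde m}\Big).
\end{equation}
Thus the $\log T$ in the upper bound is unnecessary, and so is any condition on $T$. In HCB-nmc, the lower bound improves from $\alpha_s^2m_s$ to $\alpha_sm_s$ once $T\ge m_s/\alpha_s$.

The theorems also separate the two settings. Their upper bounds in \cite{SRX} have the same order, which suggested that manipulating the context gains little. This is correct when both $\alpha_s$ are bounded away from zero, but it fails in general. Take $N\ge4$ binary arms and $\alpha_1=N^{-1/2}$. Let every arm be Bernoulli$(1/N)$ in context $1$ and a fair coin in context $2$. By Lem.~\ref{lem:M}, $M_2\asymp\log N$, while $M_1\asymp N$ in HCB-nmc and $M_1\asymp\sqrt N\log N$ in HCB-mc. For $T\ge N^{3/2}$ we obtain
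\[
R_T^*\asymp\frac{N^{1/4}}{\sqrt T}\quad\text{in HCB-nmc},\qquad R_T^*\asymp\sqrt{\frac{\log N}{T}}\quad\text{in HCB-mc}.
\]
On this instance, \eqref{eq:old} only places both quantities between $1/\sqrt T$ and $N^{1/4}\sqrt{\log(NT)/T}$.

The last theorem treats any number of contexts.

\begin{theorem}[$K$-context HCB]\label{thm:K}
Let $K\ge1$ and $\delta_s=\min\{\alpha_s,M_s/T\}$.
\begin{enumerate}
\item[(a)] In either setting, for all parameters and all $T\ge1$, Alg.~\ref{alg} satisfies
\begin{equation}\label{eq:general}
R_T\lesssim\sqrt{\sum_{s\in[K]}\alpha_s\delta_s}+\sum_{s\in[K]}\delta_s+\sqrt{\frac DT}.
\end{equation}
In particular, if $T\ge K\max_sM_s/\alpha_s$, then
\begin{equation}\label{eq:large}
R_T\lesssim\sqrt{\frac{D+\sum_s\alpha_sM_s}{T}}.
\end{equation}
\item[(b)] In HCB-nmc, $R_T^*\gtrsim\max_s\sqrt{\alpha_s\delta_s}$ for all parameters and all $T\ge1$.
\item[(c)] Fix either setting, any $(\alpha_s)_s$, and any integers $\ell_1,\dots,\ell_K\ge\max\{32,\log\sum_t\ell_t\}$. There is a Bernoulli HCB with $M_s\asymp\ell_s$ for all $s$ on which $R_T^*$ has the order of the right side of \eqref{eq:large} for all large $T$.
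\end{enumerate}
\end{theorem}

Theorem 3 of \cite{SRX} gives regret of order $K\sqrt{\widetilde m\log(NT)/T}$ when $T>600(7K+1)\log(NT)\max_sm_s/\alpha_s$. By Lem.~\ref{lem:M}, that condition implies the one in (a). So \eqref{eq:compare} and \eqref{eq:large} improve their bound to $\sqrt{(D+\widetilde m\log(eN/\widetilde m))/T}$ throughout its range.

For $K=1$, parts (a) and (b) show that the parallel bandit has
\[
R_T^*\asymp\min\big\{1,\sqrt{M(\pv_1)/T}\big\}.
\]
This rate is not a function of $m$, $N$ and $T$ alone. Fix an integer $m\in[2,N]$. If $m$ arms are constant and the rest are fair coins, then $M\asymp m+\log N$. If all arms are Bernoulli$(1/m)$, then $M\asymp m\log(eN/m)$. Both instances have $m(\pv_1)=m$.

\section{Technical Preliminaries}\label{sec:prelim}

\subsection{Properties of the Measure $M$}

For $k>0$ and $\rho\ge0$, let
\[
\psi(k,\rho)=\int_0^k\frac{dy}{1+y\rho}=\frac{\log(1+k\rho)}{\rho},\qquad \psi(k,0)=k .
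\]
The integral shows that $\psi$ increases in $k$, decreases in $\rho$ and is at most $k$. It also shows that for $\kappa\ge1$, both $\psi(k/\kappa,\rho)$ and $\psi(k,\kappa\rho)$ are at least $\psi(k,\rho)/\kappa$. The next lemma is proved in App.~\ref{app:M}.

\begin{lemma}\label{lem:M}
Let $v_{(1)}\le\dots\le v_{(Q)}$ be the entries of $\vv\in[0,\infty)^\Pc$.
\begin{enumerate}
\item[(i)] With $\Psi=\max_{k\in[Q]}\psi(k,v_{(k)})$, we have $\Psi/2\le M(\vv)\le2\Psi$.
\item[(ii)] With $m=m(\vv)$, we have $m/2\le M(\vv)\le m(2+\log(Q/m))$.
\item[(iii)] For $\gamma\in(0,1]$, we have $\gamma M(\vv)\le M(\vv/\gamma)\le M(\vv)$.
\item[(iv)] If all entries are at most $2$, then $M(\vv)\ge\frac13\log(2Q)$.
\end{enumerate}
\end{lemma}

Put $\omega_T=\min\{1,\sqrt{\log(2Q)/T}\}$. In either setting,
\begin{equation}\label{eq:omega}
\frac1{\sqrt T}\le\omega_T\lesssim\sqrt{\sum_s\alpha_s\delta_s}+\sum_s\delta_s .
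\end{equation}
Indeed, the contexts with $\alpha_s\ge1/(2K)$ have total probability at least $1/2$. They have $\gamma_s\ge1/2$, so $M_s\ge\frac13\log(2Q)$ by (iv). Among them, either those with $\delta_s=\alpha_s$ or those with $\delta_s=M_s/T$ have total probability at least $1/4$. Each case gives \eqref{eq:omega}.

\subsection{The Logarithmic Mean}

For $z\ge0$, let
\[
\Lambda(z)=\int_0^1z^y(1+z)^{1-y}\,dy=\frac1{\log(1+1/z)},\qquad\Lambda(0)=0 .
\]
The integrand is a weighted geometric mean of $z$ and $1+z$. Hence $\Lambda$ is increasing and concave, and $\Lambda(z)\le z+1/2$. Concavity will let us combine the contexts with no loss in $K$.

\subsection{Standard Inequalities}

We use the inequalities of Hoeffding and Pinsker, and the chain rule and data-processing inequality for KL divergence. The divergence between Bernoulli laws satisfies
\begin{equation}\label{eq:kl}
p\log\frac1q-\log2\ \le\ \mathrm{kl}(p,q)\ \le\ \frac{(p-q)^2}{q(1-q)} .
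\end{equation}
The running means of an integrable i.i.d.\ sequence form a reverse martingale. For a reverse martingale $(W_j)_{j\ge j_0}$ and $q>1$, Doob's inequality gives $\|\sup_j|W_j|\,\|_q\le\frac q{q-1}\|W_{j_0}\|_q$.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We prove \eqref{eq:general} for every $K$. Thm.~\ref{thm:upper} follows, because $\delta_s\le\sqrt{\alpha_s\delta_s}=\min\{\alpha_s,\sqrt{\alpha_sM_s/T}\}$, and because \eqref{eq:omega} absorbs the term $\sqrt{D/T}$ when $D\le3$. Since $R_T\le1$, we may assume that $T\ge128D$. Then $\tau=\lfloor T/4\rfloor$ satisfies $\tau\ge T/8\ge16D$.

The algorithm stores rewards in lists. An action $a\in\Pc$ has one list $(a,s)$ for each $s\in\Sc_a=[K]$. An action $a\in\Dc$ has a single list $(a,0)$, and we put $\Sc_a=\{0\}$ and $\alpha_0=\beta_0=1$. Let $n_{a,s}$ be the current length of list $(a,s)$. Let $\bar Y_{a,s}$ be its average, taken to be $0$ if the list is empty. Given estimates $\beta_s$ of the $\alpha_s$, the estimated reward and the uncertainty of $a$ are
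\[
\hat\mu_a=\sum_{s\in\Sc_a}\beta_s\bar Y_{a,s},\qquad
U_a=\sqrt{\sum_{s\in\Sc_a}\frac{\beta_s^2}{n_{a,s}+1}}+\sum_{s\in\Sc_a}\frac{\beta_s}{n_{a,s}+1}.
\]

\begin{algorithm}[ht]
\caption{Each stage lasts $\tau=\lfloor T/4\rfloor$ rounds. If $T<4$, recommend any action.}\label{alg}
\begin{description}
\item[Stage 1.] Play $\DO(\varnothing)$. For $s\in[K]$, let $\beta_s$ be the fraction of these rounds with $S=s$.
\item[Stage 2.] In HCB-nmc, play $\DO(\varnothing)$. In HCB-mc, independently in each round, play $\DO(\varnothing)$ with probability $1/2$ and each $\DO(S=s)$ with probability $1/(2K)$. After each round, append $Y$ to list $(a,S)$ for every $a\in\Pc$ with $\one_a(\Xv)=1$.
\item[Stage 3.] In each round, play an action $a$ with the largest $U_a$. Append $Y$ to list $(a,S)$ if $a\in\Pc$, and to list $(a,0)$ if $a\in\Dc$.
\item[Stage 4.] In each round, play an action with the largest $\hat\mu_a$, and append $Y$ as in Stage 3.
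\item[Output.] Recommend the action played in a uniformly random round of Stage 4.
\end{description}
\end{algorithm}

For the analysis, draw in advance an independent infinite i.i.d.\ stream of outcomes for each action. The $j$th play of $a$ in Stages 3 and 4 reveals the $j$th outcome of its stream. Write $n_{a,s}(j)$, $\bar Y_{a,s}(j)$, $\hat\mu_a(j)$ and $U_a(j)$ for the values after $j\ge0$ such plays. Note that $U_a(j)$ is nonincreasing in $j$.

Let $\mu_{a,s}$ be the mean reward of $a\in\Pc$ given $S=s$, and let $\mu_{a,0}=\mu_a$ for $a\in\Dc$. Then $\mu_a=\sum_{s\in\Sc_a}\alpha_s\mu_{a,s}$. We will compare $\hat\mu_a$ with
\[
\tilde\mu_a=\sum_{s\in\Sc_a}\beta_s\mu_{a,s}.
\]
Let $\Fc_a$ be generated by $\bm\beta$ and the lengths $n_{a,s}(j)$, for $s\in\Sc_a$ and $j\ge0$, of this one action. Given $\Fc_a$, the entries of the lists of $a$ are independent, and those of list $(a,s)$ are Bernoulli$(\mu_{a,s})$. For entries from Stage 2, this holds because, given $S=s$, observing $X_i=x$ and forcing $X_i=x$ leave the same law for the other arms~\cite[Lem.~5]{SRX}. Lists of different actions may be dependent.

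Put $M_0=D$, and define
\[
L_s=\frac{\alpha_s\tau}{16M_s},\qquad\Gc=\{s\in\{0,\dots,K\}:L_s\ge1\}.
\]
Note that $0\in\Gc$. The following lemma, proved in App.~\ref{app:counts}, controls the whole growth of each list by a single random weight.

\begin{lemma}\label{lem:counts}
There are $\Fc_a$-measurable variables $u_{a,s}\ge0$, for $a\in\A$ and $s\in\Gc$, that are jointly independent of $\bm\beta$ and satisfy $\|\sum_au_{a,s}\|_4\le1$ and
\[
\frac{L_s}{n_{a,s}(j)+1}\le\Lambda\Big(\frac{\tau u_{a,s}}{j+1}\Big)\qquad\text{for all }j\ge0\text{ and }s\in\Sc_a\cap\Gc .
\]
\end{lemma}

From here through \eqref{eq:cond}, expectations and norms are conditional on $\bm\beta$. Set
\[
\sigma^2=\sum_{s\in\Gc}\frac{\beta_s^2}{L_s},\qquad b=\sum_{s\in\Gc}\frac{\beta_s}{L_s},\qquad b'=\sum_{s\notin\Gc}\beta_s,\qquad\varepsilon=\sigma+b+b' .
\]
Both $\sigma$ and $b$ are positive because $0\in\Gc$. Form the convex combinations
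\[
u_a=\frac1{\sigma^2}\sum_{s\in\Gc}\frac{\beta_s^2}{L_s}u_{a,s},\qquad u_a'=\frac1b\sum_{s\in\Gc}\frac{\beta_s}{L_s}u_{a,s}.
\]
Then $\|\sum_au_a\|_4\le1$ and $\|\sum_au'_a\|_4\le1$. Lem.~\ref{lem:counts} and the concavity of $\Lambda$ give
\begin{equation}\label{eq:V}
\sum_{s\in\Sc_a\cap\Gc}\frac{\beta_s^2}{n_{a,s}(j)+1}\le\sigma^2\Lambda\Big(\frac{\tau u_a}{j+1}\Big),\qquad
\sum_{s\in\Sc_a\cap\Gc}\frac{\beta_s}{n_{a,s}(j)+1}\le b\,\Lambda\Big(\frac{\tau u'_a}{j+1}\Big).
\end{equation}

The next two lemmas bound the estimation errors. They are proved in Apps.~\ref{app:max} and~\ref{app:over}. The first allows $W$ to depend on the rewards. We need this because the list lengths of one action are correlated with the rewards stored for another.

\begin{lemma}\label{lem:max}
For $u>0$, let $\Xi_a(u)=\sup\{|\hat\mu_a(j)-\tilde\mu_a|:U_a(j)\le u\}$. Every random variable $W>0$ satisfies $\E\,\Xi_a(W)\le15\|W\|_4$.
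\end{lemma}

\begin{lemma}\label{lem:over}
Let $O_a(j)=(\hat\mu_a(j)-\tilde\mu_a-b'-2\sigma)_+$. Then $\sum_{j\ge0}\E[O_a(j)\mid\Fc_a]\le\sigma\tau u_a$.
\end{lemma}

\noindent\underline{\bf Stage 3:} The contexts outside $\Gc$ add at most $b'$ to each of the two terms of $U_a$. Both $\Lambda(z)$ and $\sqrt{\Lambda(z)}$ are at most $1+z$. With $y_a=\sigma u_a+bu_a'$, \eqref{eq:V} therefore gives
\[
U_a(j)\le\sigma+b+2b'+\frac{\tau y_a}{j+1}.
\]
Let $j_a$ be the number of plays of $a$ in Stage 3. Since $\sum_aj_a=\tau$, some action $c$ has $j_c\ge1$ and $y_c/j_c\le\sum_ay_a/\tau$. When $c$ was last chosen in this stage it had the largest uncertainty, and uncertainties never increase. So, for an optimal action $a^*$,
\[
U_{a^*}(j_{a^*})\le U_c(j_c-1)\le W:=\sigma+b+2b'+\sum_ay_a,\qquad\text{and}\qquad\|W\|_4\le2\varepsilon .
\]

\noindent\underline{\bf Stage 4:} Throughout this stage, $\hat\mu_{a^*}\ge\tilde\mu_{a^*}-\Xi_{a^*}(W)$. Suppose that $a$ is chosen after $j$ earlier plays. Its estimate is then at least that of $a^*$, so
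\[
\tilde\mu_{a^*}-\tilde\mu_a\le\Xi_{a^*}(W)+b'+2\sigma+O_a(j).
\]
Each pair $(a,j)$ occurs in at most one round. Averaging over the $\tau$ rounds and applying Lems.~\ref{lem:max} and~\ref{lem:over}, we get
\begin{equation}\label{eq:cond}
\E[\tilde\mu_{a^*}-\tilde\mu_{\hat A_T}]\le30\varepsilon+b'+2\sigma+\sigma\,\E\sum_au_a\le33\varepsilon .
\end{equation}

It remains to average over $\bm\beta$. For $s\in[K]$ we have $\E\beta_s=\alpha_s$ and $\E\beta_s^2\le\alpha_s^2+\alpha_s/\tau$. Also,
\[
\frac{\alpha_s}{\max\{1,L_s\}}=\min\Big\{\alpha_s,\frac{16M_s}{\tau}\Big\}\le128\,\delta_s,\qquad\frac1{L_0}\le\frac{128D}{T}\le1 .
\]
Hence $\E\sigma^2\lesssim\sum_s\alpha_s\delta_s+D/T$ and $\E(b+b')\lesssim\sum_s\delta_s+D/T$. So $\E\varepsilon$ is at most a constant times the right side of \eqref{eq:general}.

Finally, $\tilde\mu_a=\mu_a$ for $a\in\Dc$. For $a\in\Pc$, $\tilde\mu_a$ is an average of $\tau$ i.i.d.\ variables in $[0,1]$ with mean $\mu_a$. The maximal inequality for sub-Gaussian variables gives
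\[
\E\max_a|\tilde\mu_a-\mu_a|\le\min\Big\{1,\sqrt{\frac{\log(2Q)}{2\tau}}\Big\}\le2\omega_T .
\]
Thus $R_T\le33\,\E\varepsilon+4\omega_T$, and \eqref{eq:omega} completes the proof of \eqref{eq:general}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We prove that $R_T^*\gtrsim\sqrt{\alpha_s\delta_s}$ for every $s$, under the assumption that
\begin{equation}\label{eq:case}
\text{the context is not manipulable, or }K=2 .
\end{equation}
This gives both Thm.~\ref{thm:lower} and Thm.~\ref{thm:K}(b). The four lemmas below are proved in Apps.~\ref{app:test}--\ref{app:build}. The first is a general testing bound.

\begin{lemma}\label{lem:test}
Let $\Ic\subseteq\A$. For each $a\in\Ic$, let $w_a\in(0,1]$ and let $h_a$ be a function of $\xv$ with values in $[0,1/2]$. Suppose that $B=\sum_aw_a\ge32$, and that for all $a\in\Ic$ and $c\in\A\setminus\{a\}$,
\[
P_ah_a-P_ch_a\ge\Delta,\qquad w_aP_ah_a^2+P_ch_a^2\le\frac{\log B}{20T}.
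\]
Then $R_T^*\ge\Delta/2$.
\end{lemma}

For $G>0$, call an action $a$ \emph{$(G,\theta)$-isolated} if some function $g_a$ of $\xv$ with values in $[0,1]$ satisfies
\[
P_ag_a\ge G,\qquad P_cg_a\le\theta G\quad\text{for all }c\in\A\setminus\{a\}.
\]

\begin{lemma}\label{lem:iso}
If $k\ge32$ actions are $(G,\theta)$-isolated and $\theta\le7/8$, then $R_T^*\gtrsim\min\{G,\sqrt{G\psi(k,\theta)/T}\}$.
\end{lemma}

\begin{lemma}\label{lem:base}
Under \eqref{eq:case}, $R_T^*\gtrsim\omega_T$.
\end{lemma}

The main step is to find isolated actions. The reward function cannot see the context, and other contexts may resemble the one we wish to target. In \cite{SRX}, extra reward is paid when one rare value occurs and none of the others does. We instead discount the payment exponentially in the number of rare values that occur, at a rate tuned to the law of that number.

\begin{lemma}\label{lem:build}
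Assume \eqref{eq:case}. Let $s\in[K]$, and suppose that $k\ge1$ actions $a\in\Pc$ have $p_{a,s}\le\rho$. Then there are $G\in[\alpha_s/8,1]$ and $\theta>0$ such that at least $k/2$ actions are $(G,\theta)$-isolated and
\[
G\,\psi(k,\theta)\gtrsim\alpha_s\,\psi(k,\rho/\gamma_s).
\]
\end{lemma}

Now fix $s$. By Lem.~\ref{lem:M}(i), there is a $k\in[Q]$ such that the $k$th smallest entry $\rho$ of $\pv_s$ satisfies $M_s\le2\psi(k,\rho/\gamma_s)$. Take $G$ and $\theta$ from Lem.~\ref{lem:build}, so that
\[
\alpha_sM_s\lesssim G\psi(k,\theta).
\]
Suppose first that $k\ge64$ and $\theta\le1/2$. Lem.~\ref{lem:iso} and the bound $\psi(k/2,\theta)\ge\psi(k,\theta)/2$ give
\[
R_T^*\gtrsim\min\big\{\alpha_s,\sqrt{\alpha_sM_s/T}\big\}=\sqrt{\alpha_s\delta_s}.
\]
Otherwise $\psi(k,\theta)\le\max\{64,2\log(1+Q)\}$, so $\alpha_sM_s\lesssim\log(2Q)$. Then $\sqrt{\alpha_s\delta_s}\lesssim\omega_T$, and Lem.~\ref{lem:base} gives the claim. \qed

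\section{Conclusion}\label{sec:conclusion}

We have determined, up to absolute constants, the minimax simple regret of the parallel bandit and of the HCB with a binary context. Each context contributes according to its probability and to the measure $M$ of its arm distribution. Manipulating the context lets the agent oversample a rare context, and this can reduce the regret polynomially.

Some questions remain for $K\ge3$. On a given HCB-nmc instance, our bounds differ by a factor $O(K)$ in general and by $O(\sqrt K)$ in the range of \eqref{eq:large}. Removing this factor will probably require pooling contexts that the reward function cannot tell apart. For HCB-mc with $K\ge3$, we have proved tightness only on the instances of Thm.~\ref{thm:K}(c). We have not tried to optimize the constants.

\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{thm:K}}

The bound \eqref{eq:general} was proved in Sec.~\ref{sec:upper}, and part (b) in Sec.~\ref{sec:lower}. If $T\ge K\max_sM_s/\alpha_s$, then $\delta_s=M_s/T\le\alpha_s/K$. By Cauchy--Schwarz,
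\[
\sum_s\delta_s\le\sum_s\sqrt{\alpha_s\delta_s/K}\le\sqrt{\sum_s\alpha_s\delta_s},
\]
which gives \eqref{eq:large}.

For (c), use $J=3\lceil\log_2K\rceil$ arms to write $S-1$ in binary, with every bit repeated three times. Majority decoding gives a function $d$ with $d(\Xv)=S$ under every action. For each $s$, add a block of $\ell_s$ arms that equal $0$ in context $s$ and are fair coins in all other contexts.

The vector $\pv_s/\gamma_s$ has $\ell_s+J$ zero entries, and its other entries are at least $1/2$. By \eqref{eq:M},
\[
\ell_s\le M_s\le\ell_s+J+Qe^{-M_s/2},\qquad\text{so}\qquad M_s\le\max\{2\log Q,\ \ell_s+J+1\}.
\]
The assumption on the $\ell_t$ gives $J\lesssim\ell_s$ and $\log Q\lesssim\ell_s$. Hence $M_s\asymp\ell_s$.

Let $\bar\ell=\sum_s\alpha_s\ell_s\ge32$ and $\Delta=\sqrt{\bar\ell/(200T)}$. Take $T$ so large that $T\ge K$ and $\Delta\le\min_s\alpha_s/2$. For $a=\DO(X_i=1)$ with $i$ in block $s$, put
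\[
w_a=\frac{32\alpha_s}{\bar\ell},\qquad h_a(\xv)=\frac{\Delta}{\alpha_s}\one\{x_i=1,\ d(\xv)=s\}.
\]
Then $B=32$ and $P_ah_a=\Delta$, and $h_a(\Xv)=0$ almost surely under every other action. Moreover, $w_aP_ah_a^2=32/(200T)\le\log(32)/(20T)$. Lem.~\ref{lem:test} gives $R_T^*\gtrsim\sqrt{\bar\ell/T}$.

This matches \eqref{eq:large} unless the context is manipulable and $K\ge64$. In that case, at least $K/2$ contexts have $\alpha_s\le2/K$. For each of them, the function $\one\{d(\xv)=s\}$ shows that $\DO(S=s)$ is $(1,2/K)$-isolated. Since $\psi(K/2,2/K)=(K/2)\log2$, Lem.~\ref{lem:iso} also gives $R_T^*\gtrsim\sqrt{K/T}$. \qed

\section{Technical Analysis}

\subsection{Proof of Lemma \ref{lem:M}}\label{app:M}

Let $f(z)=\sum_ae^{-zv_a}$ and $M=M(\vv)$. Since $f$ is nonincreasing, $M\le z$ if and only if $f(z)\le z$.

(i) The inequality $\psi(k,v_{(k)})\le\Psi$ and the bound $e^y-1\le ye^y$ give $k\le\Psi e^{\Psi v_{(k)}}$. Therefore
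\[
f(2\Psi)\le\sum_{k\ge1}\min\{1,\Psi/k\}^2\le\int_0^\infty\min\{1,\Psi/y\}^2\,dy=2\Psi .
\]
Conversely, $ke^{-Mv_{(k)}}\le f(M)=M$. If $v_{(k)}=0$, this says that $\psi(k,0)\le M$. Otherwise put $y=Mv_{(k)}$. Then $1+kv_{(k)}\le1+ye^y\le e^{2y}$, so $\psi(k,v_{(k)})\le2M$.

(ii) We have $m\le Q$, and at most $m$ entries are below $1/m$. For $z=m(2+\log(Q/m))$, it follows that $f(z)\le m+Qe^{-z/m}=m+me^{-2}\le z$. For every $z'<m$, more than $z'$ entries are below $1/z'$. Letting $z'\uparrow m$ gives $f(m/2)\ge me^{-1/2}>m/2$.

(iii) The function associated with $\vv/\gamma$ is $f(z/\gamma)$. At $z=M$ it is at most $M$. At $z=\gamma M$ it equals $M\ge\gamma M$.

(iv) We have $M\ge Qe^{-2M}$ and $e^M\ge2M$. Hence $e^{3M}\ge2Q$. \qed

\subsection{Proof of Lemma \ref{lem:counts}}\label{app:counts}

Put $u_{a,s}=0$ if $s\notin\Sc_a$. Otherwise write $n_{a,s}(j)=n_{a,s}(0)+\xi(j)$, where $\xi(j)$ counts the entries that come from the first $j$ outcomes in the stream of $a$. Define
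\[
\Gamma=\sup_{j\ge0}\frac{j+1}{\xi(j)+1},\qquad u_{a,s}=\frac{L_s\Gamma}{\tau}\,e^{-n_{a,s}(0)/L_s}.
\]
These variables are $\Fc_a$-measurable and do not involve Stage 1. We have
\[
e^{(n_{a,s}(j)+1)/L_s}\ge1+e^{n_{a,s}(0)/L_s}\,\frac{\xi(j)+1}{L_s}\ge1+\frac{j+1}{\tau u_{a,s}} .
\]
Taking logarithms gives the displayed inequality of the lemma.

It remains to bound the moments. For $s=0$ we have $\Gamma=1$ and $n_{a,0}(0)=0$, so $\sum_au_{a,0}=DL_0/\tau=1/16$. Now let $s\in[K]\cap\Gc$ and $a\in\Pc$.

Let $t_l$ be the position of the $l$th outcome with context $s$ in the stream of $a$. If $\xi(j)+1=l$, then $j+1\le t_l$. So $\Gamma\le\sup_lt_l/l$. The ratios $t_l/l$ are running means of i.i.d.\ geometric variables, and $\E t_1^4\le\E[t_1(t_1+1)(t_1+2)(t_1+3)]=24/\alpha_s^4$. Doob's inequality gives
\[
\|\Gamma\|_4\le\tfrac43\,24^{1/4}/\alpha_s\le3/\alpha_s .
\]

A round of Stage 2 has context $s$ with probability $\nu_s=\alpha_s$ in HCB-nmc, and $\nu_s=(\alpha_s+1/K)/2$ in HCB-mc. In both cases $\nu_s\ge\alpha_s/(2\gamma_s)$. The length $n_{a,s}(0)$ is Binomial$(\tau,\nu_sp_{a,s})$. Since $L_s\ge1$, we have $1-e^{-1/L_s}\ge1/(2L_s)$, and so
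\[
\E e^{-4n_{a,s}(0)/L_s}\le\E e^{-n_{a,s}(0)/L_s}\le\exp\Big(-\frac{\tau\nu_sp_{a,s}}{2L_s}\Big)\le e^{-4M_sp_{a,s}/\gamma_s}.
\]
The variables $\Gamma$ and $n_{a,s}(0)$ are independent. Minkowski's inequality and \eqref{eq:M} now give
\[
\Big\|\sum_au_{a,s}\Big\|_4\le\frac{3}{16M_s}\sum_{a\in\Pc}e^{-M_sp_{a,s}/\gamma_s}=\frac3{16}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:max}}\label{app:max}

Fix a number $u>0$ and condition on $\Fc_a$. This fixes the first index $j_0$ with $U_a(j_0)\le u$, which is almost surely finite. The lists of $a$ that are empty at $j_0$ have total weight $\sum\beta_s\le u$. So they contribute at most $u$ to $|\hat\mu_a(j)-\tilde\mu_a|$ for every $j$.

The other lists contribute $\sum_s\beta_s(\bar Y_{a,s}(j)-\mu_{a,s})$. These lists are independent, and their lengths are fixed nondecreasing functions of $j$. Hence the sum is a reverse martingale for $j\ge j_0$. At $j_0$ it has mean zero and variance at most $\sum_s\beta_s^2/(4n_{a,s}(j_0))\le u^2/2$. By Doob's inequality, $\|\Xi_a(u)\|_2\le u+\sqrt2\,u\le3u$.

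Now condition on $\bm\beta$ only, and let $w=\|W\|_4$, which we may assume finite. The function $\Xi_a$ is nondecreasing, and $\Pb(W>2^lw)\le16^{-l}$. By Cauchy--Schwarz,
\[
\E\,\Xi_a(W)\le\E\,\Xi_a(w)+\sum_{l\ge0}\|\Xi_a(2^{l+1}w)\|_2\,\Pb(W>2^lw)^{1/2}\le3w+\sum_{l\ge0}6w\,2^{-l}=15w .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:over}}\label{app:over}

An empty list makes a nonpositive contribution to $\hat\mu_a(j)-\tilde\mu_a$, and the contexts outside $\Gc$ contribute at most $b'$. Hence $O_a(j)\le(\zeta(j)-2\sigma)_+$, where $\zeta(j)$ is the sum of $\beta_s(\bar Y_{a,s}(j)-\mu_{a,s})$ over the $s\in\Sc_a\cap\Gc$ with $n_{a,s}(j)\ge1$.

Condition on $\Fc_a$. If $u_a=0$, then $\zeta(j)=0$ by \eqref{eq:V}. Otherwise, Hoeffding's inequality, the bound $1/n\le2/(n+1)$ and \eqref{eq:V} give, for $z\ge2$,
\[
\Pb(\zeta(j)>z\sigma)\le\exp\Big(-\frac{z^2}{\Lambda(\tau u_a/(j+1))}\Big)=\Big(1+\frac{j+1}{\tau u_a}\Big)^{-z^2}.
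\]
By comparison with an integral, the sum over $j\ge0$ is at most $\tau u_a/(z^2-1)$. Therefore
\[
\sum_{j\ge0}\E(\zeta(j)-2\sigma)_+\le\sigma\int_2^\infty\frac{\tau u_a}{z^2-1}\,dz=\frac{\log3}{2}\,\sigma\tau u_a\le\sigma\tau u_a .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:test}}\label{app:test}

Fix an algorithm. Let $\Pb^0$ be the law of its run under $r=1/2$, and let $\Pb^a$ be the law under $r=1/2+h_a$. Let $T_a$ be the number of plays of $a$, and put $E_a=\{T_a>w_aT\}\cup\{\hat A_T=a\}$. By Markov's inequality and $w_a\le1$,
\[
\sum_{a\in\Ic}w_a\Pb^0(E_a)\le\sum_{a\in\Ic}\frac{\E^0T_a}{T}+\sum_{a\in\Ic}\Pb^0(\hat A_T=a)\le2 .
\]
So some $a\in\Ic$ has $\Pb^0(E_a)\le2/B$. Fix this $a$.

Stop the run if it requests $a$ for the $(\lfloor w_aT\rfloor+1)$th time, before that outcome is revealed. The stopped run, together with the recommendation if there is no stop, determines $E_a$. Under any action, the law of $(S,\Xv)$ does not depend on $r$. By \eqref{eq:kl}, a round with action $c$ therefore adds at most $4P_ch_a^2$ to the divergence. The chain rule and data processing give
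\[
\mathrm{kl}\big(\Pb^a(E_a),\Pb^0(E_a)\big)\le4T\Big(w_aP_ah_a^2+\max_{c\ne a}P_ch_a^2\Big)\le\frac{\log B}{5}.
\]
Since $\log2\le\frac15\log B$, the left inequality in \eqref{eq:kl} yields
\[
\Pb^a(E_a)\le\frac{\frac15\log B+\log2}{\log B-\log2}\le\frac12 .
\]
Outside $E_a$, the recommendation differs from $a$ and loses at least $\Delta$. \qed

\subsection{Proof of Lemma \ref{lem:iso}}\label{app:iso}

Scaling $g_a$ down if necessary, we may assume that $P_ag_a=G$. Put
\[
w_a=w=\max\Big\{\theta,\frac{32}k\Big\},\qquad h_a=\eta g_a,\qquad\eta=\min\Big\{\frac12,\sqrt{\frac{\log(kw)}{40TwG}}\Big\}.
\]
Then $w\le1$ and $B=kw\ge32$. Since $g_a^2\le g_a$, we have $wP_ah_a^2+P_ch_a^2\le2\eta^2wG\le\log(B)/(20T)$. So Lem.~\ref{lem:test} applies with $\Delta=\eta G/8$.

It suffices to check that $\log(kw)/w\ge\psi(k,\theta)/10$. If $w=\theta$, then $k\theta\ge32$ and $\log(k\theta)\ge\frac12\log(1+k\theta)$. Otherwise $\log(kw)/w=k\log(32)/32\ge k/10$, and $\psi(k,\theta)\le k$. \qed

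\subsection{Proof of Lemma \ref{lem:base}}\label{app:base}

First suppose that $Q<200$. Fix $a\in\Pc$, and let $r_\pm=1/2\pm\eta\one_a$ with $\eta=1/(8\sqrt T)$. An action $c$ loses $\eta(1-P_c\one_a)$ under $r_+$ and $\eta P_c\one_a$ under $r_-$. By \eqref{eq:kl}, the divergence between the two runs is at most $4T\eta^2/(1/4-\eta^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two regrets therefore sum to at least $\eta/2$, and $R_T^*\ge1/(32\sqrt T)\gtrsim\omega_T$.

Now let $Q\ge200$. By Lem.~\ref{lem:iso}, it suffices to find at least $Q/5-2$ actions that are $(G,7/8)$-isolated for a common $G\ge3/8$.

In HCB-nmc, at least $Q/2$ actions $a\in\Pc$ have $P_\varnothing\one_a\le1/2$. For $c\ne a$, the value $P_c\one_a$ is either $0$ or $P_\varnothing\one_a$. So $g_a=\one_a$ works with $G=1$.

In HCB-mc with $K=2$, call $a\in\Pc$ \emph{free} if $p_{a,1}\le7/8$ and $p_{a,2}\le7/8$. A free action is $(1,7/8)$-isolated by $g_a=\one_a$. Let $k_1$ be the number of free actions, and let $k_2$ be the number of arms with no free action. Each arm has at most two actions that are not free, so $Q\le3k_1+2k_2$. If $k_1\ge Q/5$ we are done. Assume then that $k_2\ge Q/5$.

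Each of these $k_2$ arms is binary, and we can name its values $1$ and $2$ so that $P(X_i=s\mid S=s)>7/8$ for both $s$. By symmetry, let $\alpha_1\ge1/2$. Fix two of these arms, $l$ and $l'$. For each other such arm $i$, take
\[
a=\DO(X_i=2),\qquad g_a(\xv)=\one\{x_i=2,\ x_l=x_{l'}=1\}.
\]
Then $P_ag_a\ge\frac12\cdot\frac34=\frac38$. Consider any action $c\ne a$. Given $S=1$, the event $X_i=2$ has probability at most $1/8$. Given $S=2$, at least one of $l,l'$ is not overwritten, and it equals $1$ with probability at most $1/8$. Hence $P_cg_a\le1/8$, and these $k_2-2$ actions are $(3/8,1/3)$-isolated. \qed

\subsection{Proof of Lemma \ref{lem:build}}\label{app:build}

Let $\Ic$ be the given set of $k$ actions, and define
\[
Z(\xv)=\sum_{a\in\Ic}\one_a(\xv),\qquad F(y)=P_\varnothing e^{-yZ},\qquad\lambda_0=\frac1{1+k\rho}\le1 .
\]
Under $\DO(\varnothing)$, the mean of $Z$ given $S=s$ is at most $k\rho$. Jensen's inequality gives $F(\lambda_0)\ge\alpha_s/e$.

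Let $\lambda$ maximize $yF(y)$ over $y\in[0,\lambda_0]$. Then $\lambda>0$, and the derivative of $yF(y)$ at $\lambda$ is nonnegative. Since $F$ is nonincreasing, we obtain
\begin{equation}\label{eq:lambda}
F(\lambda)\ge\frac{\alpha_s}e,\qquad\lambda F(\lambda)\ge\frac{\lambda_0\alpha_s}{e},\qquad P_\varnothing\big(Ze^{-\lambda Z}\big)=-F'(\lambda)\le\frac{F(\lambda)}\lambda .
\end{equation}
Put
\[
g_a=\one_ae^{-\lambda Z},\qquad G=\frac{F(\lambda)}e,\qquad\theta_1=\frac{28}{k\lambda},\qquad\theta_2=\frac{16\rho}{\gamma_s},\qquad\theta=\max\{\theta_1,\theta_2\}.
\]
Then $G\in[\alpha_s/8,1]$ and $\sum_{a\in\Ic}g_a=Ze^{-\lambda Z}$.

We first check isolation. Overwriting one arm changes $Z$ by at most $1$, and $\lambda\le1$. Hence $P_ag_a\ge G$. For the same reason, $P_cg_a\le eP_\varnothing g_a$ if $c$ acts on a different arm from $a$. This bound also holds for $c=\DO(\varnothing)$. If $c$ forces another value on the same arm as $a$, then $P_cg_a=0$.

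In HCB-mc we have $K=2$, and two more actions must be considered. Since $\gamma_s\le2\alpha_s$, the action $c=\DO(S=s)$ has $P_cg_a\le\rho\le\theta_2G$. Let $t$ be the other context, and put $H_a=P_{\DO(S=t)}g_a$. We claim that
\[
\sum_{a\in\Ic}H_a\le\frac{2F(\lambda)}\lambda .
\]
If $\alpha_t\ge1/2$, then $H_a\le2P_\varnothing g_a$, and the claim follows from \eqref{eq:lambda}. Otherwise $\alpha_s>1/2$, so $F(\lambda)\ge1/(2e)$. The claim then follows from the pointwise bound $Ze^{-\lambda Z}\le1/(e\lambda)$. In HCB-nmc, put $H_a=0$.

In both settings, $\sum_{a\in\Ic}(eP_\varnothing g_a+H_a)\le5F(\lambda)/\lambda$. So at least $k/2$ actions $a\in\Ic$ satisfy
\[
eP_\varnothing g_a+H_a\le\frac{10F(\lambda)}{k\lambda}\le\theta_1G .
\]
These actions are $(G,\theta)$-isolated.

It remains to bound $G\psi(k,\theta)$, which is the smaller of $G\psi(k,\theta_1)$ and $G\psi(k,\theta_2)$. We have $G\psi(k,\theta_2)\ge\alpha_s\psi(k,\rho/\gamma_s)/128$. By \eqref{eq:lambda} and $\lambda\le\lambda_0$,
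\[
G\psi(k,\theta_1)=\frac{k\lambda F(\lambda)}{28e}\log\Big(1+\frac{28}\lambda\Big)\ge\frac{\alpha_s}{28e^2}\cdot\frac{k\log(2+k\rho)}{1+k\rho}.
\]
The last fraction is at least $k/3$ if $k\rho\le1$, and at least $\psi(k,\rho)/2$ if $k\rho>1$. In both cases it is at least $\psi(k,\rho)/3\ge\psi(k,\rho/\gamma_s)/3$. \qed

\end{document}
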